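# Tree Guidance Removes the Peakiness of Policy Gradient at Every Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient (PG) with a softmax policy can commit to a wrong action for a long time. This peakiness can cause polynomial regret even with two actions, unless the constant learning rate is tuned to the unknown reward gap. PG guided by Monte Carlo Tree Learning (PG-MCTL) was proposed as a remedy, but in a bandit the tree only rescales the expected PG update. We show that it is a remedy nonetheless, because its importance weight suppresses the noise in the logits of neglected actions. We consider tabular softmax policies and problems without ties between action values. In every such history-based decision process, for every constant learning rate $\alpha$ and every $\varepsilon>0$, a softmax tree that makes $O(n^\varepsilon)$ of the moves in $n$ episodes gives the PG policy last-iterate expected suboptimality $(c+o(1))/(\alpha n)$. The constant $c$ depends only on the numbers of actions and of optimally reachable histories. In bandits, a deterministic UCT guide gives logarithmic regret at every learning rate, and we find the exact constant. Each arm costs the larger of a PG term and a UCT term, rather than their sum.

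## 1 Introduction

Policy gradient (PG) algorithms improve a parameterized policy by stochastic gradient ascent on its expected return (Williams, 1992). They do not need the Markov property, so they apply to history-based decision processes (HDPs). Their samples, however, come from the policy being trained. An action that becomes likely by chance is tried more often and can crowd out a better one. This effect is called peakiness (Choshen et al., 2020).

Recent work has measured its cost. Softmax PG converges almost surely to an optimal policy at any constant learning rate (Mei et al., 2024; Robertson et al., 2025), but the time spent near a wrong action can have a heavy tail. With two actions, the expected regret can be polynomial once the learning rate exceeds a threshold of the order of the reward gap (Baudry et al., 2025). The guarantees on expected regret in that work and in Lattimore (2026b) therefore need a learning rate that depends on the gaps.

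Morimura et al. (2022) proposed PG guided by Monte Carlo Tree Learning (PG-MCTL), with peakiness as one motivation. At each step, a coin decides whether the PG policy or a search tree acts, and the PG update carries an importance weight. Their analysis concerns stationarity under decreasing learning rates, whereas their experiments use constant ones. It leaves open whether the tree does anything about peakiness.

There is a reason for doubt. In a bandit, the expected guided update is the ordinary policy gradient times a scalar, whatever the tree recommends. The tree does not steer the PG policy toward its own choice. Moreover, a PG policy that is stuck keeps making its share of the decisions.

We show that the guide helps through the noise of the update, and we determine the resulting rates exactly. Let $K$ be the number of actions and $\alpha$ any constant learning rate, and assume that action values have no ties.

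- **General HDPs (Theorem 1).** Let a softmax tree act with probability $\lambda j^{-\gamma}$ at the $j$-th visit to a history, where $0<\gamma<1$. The suboptimality of the PG policy after $n$ episodes is asymptotic to $(K-1)|\mathcal H^*|/(K\alpha n)$, almost surely and in expectation. Here $\mathcal H^*$ is the set of histories that the optimal policy reaches. A constant mixing probability is also covered. The range $\gamma<1$ cannot be enlarged.
- **Bandits (Theorem 2).** With a deterministic UCT tree and any constant mixing probability, the whole algorithm has logarithmic expected regret, with an explicit constant. For $\alpha\ge 2/K$, this is the constant of the UCT index alone, even if the PG policy makes 99% of the decisions.

Section 2 defines the setting, and Section 3 explains the mechanism and states the results. Section 4 discusses related work, and Section 5 concludes. All proofs are in Appendix A.

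## 2 Preliminaries

### 2.1 Problem setting

An episodic HDP has finitely many observations, $K\ge2$ actions, and decisions at times $t=0,\dots,T$. The history at time $t$ is $h_t=[o_0,a_0,\dots,o_t]$. Given $(h_t,a_t)$, the reward and the next observation are drawn from a fixed unknown law. We allow random rewards and early termination. Rewards are nonnegative and sum to at most one in each episode, so the return $g_t$ from time $t$ lies in $[0,1]$. A *bandit* has $T=0$ and one initial observation.

Let $\mathcal H$ be the set of decision histories that some policy reaches with positive probability. We write $\Upsilon(\pi)$ for the expected return of $\pi$, $\Upsilon^*$ for its maximum, and $Q^*$ for the optimal action values. The gaps are $\Delta^*(h,a)=\max_bQ^*(h,b)-Q^*(h,a)$. The regret $\mathrm{Reg}_n$ is $n\Upsilon^*$ minus the expected reward collected in $n$ episodes.

### 2.2 Monte Carlo tree learning

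The tree stores $\omega=(m,q)$, initialized to $m(h,a)=1$ and $q(h,a)=0$. After an episode, the pair $(h_t,a_t)$ is *recorded* if $t=0$ or if $(h_{t-1},a_{t-1})$ was recorded in an earlier episode. Recording performs $q:=q+(g_t-q)/m$ and then $m:=m+1$. Thus $q$ is the mean of the recorded returns. By induction on $t$, only the first $t$ visits to a history $h_t$ can go unrecorded.

For $C\ge0$, the UCT index (Kocsis & Szepesvári, 2006) is
$$
I(h,a)=q(h,a)+C\sqrt{\frac{\log\sum_bm(h,b)}{m(h,a)}}. \tag{1}
$$
The *softmax tree* uses $\pi^\omega(a|h)\propto e^{\beta I(h,a)}$ with $0\le\beta<\infty$. The *deterministic tree* picks a maximizer of $I(h,\cdot)$, breaking ties in a fixed order.

### 2.3 Policy gradient guided by the tree

The PG policy is the tabular softmax $\pi^\theta(a|h)\propto e^{\theta(h,a)}$, with an arbitrary deterministic initial parameter. At the $j$-th visit to $h$, the agent follows
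$$
\pi^{\theta,\omega}(a|h)=(1-\lambda_j)\pi^\theta(a|h)+\lambda_j\pi^\omega(a|h),\qquad \lambda_j=\lambda j^{-\gamma}, \tag{2}
$$
where $\lambda\in(0,1)$ and $\gamma\ge0$. After episode $n$, it performs the update of Morimura et al. (2022):
$$
\theta_{n+1}=\theta_n+\alpha\sum_t\rho_t\,\nabla_\theta\log\pi^{\theta_n}(a_t|h_t)\,(g_t-b_n(h_t)),
\qquad
\rho_t=\frac{(1-\lambda_j)\pi^{\theta_n}(a_t|h_t)}{\pi^{\theta_n,\omega_n}(a_t|h_t)}. \tag{3}
$$
Here $\lambda_j$ is the mixing probability used at $h_t$, and $\alpha>0$ is constant. The baseline $b_n(h)\in[0,1]$ is any function of the past episodes. We use neither the cap on the tree's step size nor the heuristic floor on $\rho_t$ that Morimura et al. add in their implementation.

## 3 Peakiness under tree guidance

Section 3.1 isolates the effect of the guide on one update. Sections 3.2 and 3.3 treat the softmax and deterministic trees, and Section 3.4 shows the limits of both results.

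### 3.1 What the guide changes

Fix one visit to a history $h$, say the $j$-th. Let $\pi$ and $\nu$ be the action distributions of the PG policy and of the mixture. Let $Q_j(a)$ be the expected return of taking $a$ and then following the current mixture. For a set $S$ of actions, let $\xi(S)$ be the resulting change in $\sum_{a\in S}\theta(h,a)$.

**Proposition 1.** *Conditionally on the past, the following hold for any guide.*

*(a)* $\ \mathbb E\,\xi(S)=\alpha(1-\lambda_j)\sum_{a\in S,\,b\notin S}\pi(a)\pi(b)\,(Q_j(a)-Q_j(b))$.

*(b)* $\ |\xi(S)|\le\alpha$ *and* $\mathbb E|\xi(S)|\le2\alpha\,\pi(S)(1-\pi(S))$.

*(c)* $\ |\xi(a)|\le\alpha\,\pi(a)/\nu(a)$ *for every action* $a$.

Suppose the best action has a small probability $\pi(a)$. Its logit has drift of order $\alpha\pi(a)$. Without a guide, its variance can be of order $\alpha^2\pi(a)$, so noise competes with drift however small $\pi(a)$ becomes. With a guide, (b) and (c) bound the variance by $2\alpha^2\pi(a)^2/\nu(a)$. Once $\pi(a)$ is far below $\nu(a)$, the drift dominates at any learning rate.

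This alone is not enough when $K\ge3$. Competition among the other actions can increase the softmax normalizer, which lowers $\pi(a)$ even while its logit rises. Controlling the normalizer is a main part of the proofs.

### 3.2 Softmax tree in general HDPs

We say that $X_n\to x$ *rapidly* if $\Pr(|X_n-x|>\delta)=O(n^{-p})$ for all $\delta,p>0$. For polynomially bounded sequences, such as those in Theorem 1, this implies convergence almost surely and in every $L^p$.

Let $\lambda_\infty=\lim_j\lambda_j$, which is $\lambda$ if $\gamma=0$ and zero otherwise. Define by backward recursion
$$
\begin{aligned}
Q(h,a)&=\mathbb E[\,r+V(h')\mid h,a\,], & a^\circ(h)&=\arg\max_aQ(h,a),\\
\nu(\cdot|h)&=(1-\lambda_\infty)\delta_{a^\circ(h)}+\lambda_\infty\,\mathrm{softmax}(\beta Q(h,\cdot)), & V(h)&=\textstyle\sum_a\nu(a|h)Q(h,a),
\end{aligned} \tag{4}
$$
where $h'$ is the next history and $V=0$ after termination. Let $d(h)$ be the probability that $\nu$ reaches $h$, and let $\Delta(h,a)=Q(h,a^\circ(h))-Q(h,a)$. If $\gamma>0$ or $T=0$, then $Q=Q^*$.

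**Assumption 1.** *At every $h\in\mathcal H$, the $K$ values $Q(h,a)$ are distinct.*

For fixed transitions and hyper-parameters, this holds for almost every choice of mean rewards. When $\gamma>0$, it makes the optimal policy unique, and $\mathcal H^*=\{h:d(h)>0\}$ is the set of histories that this policy reaches.

**Theorem 1.** *Let Assumption 1 hold. Use the softmax tree with any $\beta,C\ge0$, and take any $\alpha>0$, $\lambda\in(0,1)$ and $\gamma\in[0,1)$.*

*(i) If $d(h)>0$ and $a\ne a^\circ(h)$, then*
$$
n\,\pi^{\theta_n}(a|h)\to\frac1{K\alpha(1-\lambda_\infty)\,d(h)\,\Delta(h,a)}\quad\text{rapidly}. \tag{5}
$$

*(ii) If $\gamma>0$, then*
$$
n\big(\Upsilon^*-\Upsilon(\pi^{\theta_n})\big)\to\frac{(K-1)\,|\mathcal H^*|}{K\alpha}\quad\text{rapidly}. \tag{6}
$$
*The expected number of moves made by the tree and the regret $\mathrm{Reg}_n$ are both $O(n^{1-\gamma})$.*

*(iii) If $\gamma=0$ and $\beta\Delta^*_{\min}>T\lambda\log K$, where $\Delta^*_{\min}$ is the smallest positive gap, then $n(\Upsilon^*-\Upsilon(\pi^{\theta_n}))$ converges rapidly to a finite constant.*

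In cases (ii) and (iii), the probability of still being stuck at episode $n$ decays faster than every power of $n$. This is the sense in which peakiness is removed. Part (ii) needs no knowledge of the gaps and no exploring starts. It includes $\beta=0$, so in that regime the importance-weighted mixing is what matters, and the tree's statistics are dispensable.

### 3.3 Deterministic tree in bandits

The softmax tree pays for its guidance with polynomially many poor moves. The deterministic tree uses its statistics to avoid this cost. It protects only the action that it proposes, and in a bandit this suffices.

**Theorem 2.** *Consider a bandit with mean rewards $Q(1)>\dots>Q(K)$ and gaps $\Delta_a=Q(1)-Q(a)$. Use the deterministic tree with $C^2>1/2$ and $\gamma=0$. For every $\alpha>0$ and $\lambda\in(0,1)$,*
$$
\lim_{n\to\infty}\frac{\mathrm{Reg}_n}{\log n}=\sum_{a=2}^K\max\Big\{\frac1{K\alpha},\ \frac{C^2}{\Delta_a}\Big\}. \tag{7}
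$$

The limit does not depend on $\lambda$. The learning-rate threshold that Baudry et al. (2025) found at $\lambda=0$ thus disappears at every $\lambda>0$. A maximum appears because the tree counts the PG policy's samples and supplies only the exploration that is still missing. For $\alpha\ge2/K$, the limit is $\sum_aC^2/\Delta_a$, the usual constant of the index (1).

### 3.4 Limits of the guarantees

A standard change of measure shows that Theorem 1 does not extend to $\gamma=1$, and that Theorem 2 does not extend to $T=1$.

**Proposition 2.** *There is an HDP with $K=2$, $T=1$ and no ties in $Q^*$ with the following property. If $\gamma\ge1$, or if the tree is deterministic, then for every choice of the remaining hyper-parameters there is $c<\infty$ such that $\mathbb E[\Upsilon^*-\Upsilon(\pi^{\theta_n})]\ge(\log n)^{-c}$ for all large $n$.*

## 4 Related work

The algorithm is due to Morimura et al. (2022), who consider both constant and decreasing mixing probabilities. Their results give no rate, and our proofs do not use them.

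With exact gradients, softmax PG converges at rate $O(1/n)$ (Mei et al., 2020). Mei et al. (2023) study sampled gradients with a small gap-dependent learning rate. Mei et al. (2024) prove almost sure convergence in bandits at every constant rate, with an asymptotic pathwise bound on the average error. Robertson et al. (2025) extend almost sure convergence to finite-horizon Markov decision processes and allow ties, which we do not. Pathwise bounds do not control expectations, as the lower bounds of Baudry et al. (2025) show.

Lattimore (2026b) proves expected regret $O(K\log K\log n/\alpha)$ when $\alpha=O(\Delta_{\min}^2/(\Delta_{\max}\log n))$. Lattimore (2026a) shows that a quadratic dependence on the gap is needed in a diffusion model. Those results concern unguided PG and are non-asymptotic. Ours are asymptotic, but have exact constants and no condition on $\alpha$. Our proofs start from two tools used by Lattimore (2026b): conservation of the sum of the logits, and a supermartingale built from $e^{-\theta(a)}$. Separating the rounds in which the best arm has low probability follows Baudry et al. (2025).

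Bounding importance weights through a mixture is the defensive sampling idea of Hesterberg (1995). The closest precedent for our mechanism is Chung et al. (2021), who use importance-weighted off-policy sampling to prevent premature commitment in bandits and obtain convergence in probability. Zhang et al. (2021) obtain sublinear regret for REINFORCE by a different route, using log-barrier regularization. We are not aware of an earlier last-iterate $1/n$ rate in expectation for single-trajectory softmax PG that holds at every constant learning rate.

## 5 Conclusion

The guide in PG-MCTL removes the heavy tail of softmax PG by reducing the noise on neglected actions. In an HDP without ties, $O(n^\varepsilon)$ guided moves give the PG policy an exact $1/n$ rate at any constant learning rate. In a bandit, a deterministic guide gives logarithmic regret.

Our results are asymptotic. The time before the rates apply depends on the HDP and the hyper-parameters and may be very long, so we make no claim about the length of initial plateaus. Ties between action values and parameters shared across histories remain open.

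## A Proofs

### A.1 Preliminaries

Throughout, $N\to\infty$ and $L=\log^2N$. The positive constants $c$ and $c_p$ may change between lines. They may depend on the problem, the hyper-parameters and fixed auxiliary exponents, but not on $N$ or the time index.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-p})$ for every $p$. We write $X\preceq Y$ if $X\le N^\eta Y$ w.o.p. for every $\eta>0$. Either statement holds *on an event* $E_N$ if only failures inside $E_N$ are counted. If $X_j\to x$ rapidly, a union bound shows that, for fixed $\eta,\delta>0$, w.o.p. $|X_j-x|\le\delta$ for all $j\ge N^\eta$.

Let $(\mathcal F_j)$ be a filtration and $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$. The processes and bounds in the next two lemmas may depend on $N$. The first is a standard Freedman-type estimate.

**Lemma 1.** *Let $X_j$ be $\mathcal F_{j+1}$-measurable with $|X_j|\le B$ for a deterministic $B>0$, and fix $\delta\in(0,1]$. W.o.p., every interval $J\subset[1,N]$ satisfies*
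$$
\Big|\sum_{j\in J}(X_j-\mathbb E_jX_j)\Big|\le\delta\sum_{j\in J}\mathbb E_j|X_j|+BL/\delta. \tag{8}
$$
*If also $\mathbb E_jX_j\ge c\,\mathbb E_j|X_j|$ for all $j$, then w.o.p. every such interval satisfies*
$$
\sum_{j\in J}X_j\ge\tfrac12\sum_{j\in J}\mathbb E_jX_j-O(BL). \tag{9}
$$

**Proof:** Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$
\mathbb E_j\exp\big(\pm\delta(X_j-\mathbb E_jX_j)/B-\delta^2\mathbb E_j|X_j|/B\big)\le1.
$$
By Markov's inequality and a union bound, (8) fails with probability at most $2N^2e^{-L}$. Taking $\delta=\min(c,1)/2$ gives (9). ∎

**Lemma 2.** *Let $Y_j>0$ and $v_j\ge0$ be adapted, with $Y_1=O(1)$, and let $s\ge1$ be deterministic. Suppose that for every $p\ge1$ and all sufficiently large $N$,*
$$
\mathbb E_jY_{j+1}^p\le Y_j^p+c_pv_jY_j^{p-1}\qquad(j\le N). \tag{10}
$$
*If $\sum_{j\le N}v_j\preceq s$ on an event, then $\max_{j\le N+1}Y_j\preceq s$ on that event.*

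**Proof:** Put $z=N^\eta s$. Because $zY^{p-1}\le Y^p+z^p$, the process $(Y_j^p+z^p)\exp(-c_p\sum_{i<j}v_i/z)$ is a nonnegative supermartingale. Ville's maximal inequality gives
$$
\Pr\Big(\sum_{j\le N}v_j\le z,\ \max_{j\le N+1}Y_j\ge N^\eta z\Big)=O(N^{-\eta p}).
$$
Both $\eta$ and $p$ are arbitrary. ∎

### A.2 Proposition 1

A history occurs at most once per episode. If action $A$ is taken there, with return $g$ and baseline $b$, then (3) gives
$$
\xi(S)=\alpha\rho\,(\mathbf 1\{A\in S\}-\pi(S))(g-b),\qquad\rho=(1-\lambda_j)\pi(A)/\nu(A)\le1.
$$
Averaging over $A\sim\nu$ shows that $\mathbb E\xi(S)$ is $\alpha(1-\lambda_j)$ times the covariance of $\mathbf 1_S$ and $Q_j$ under $\pi$. This is (a). The same averaging and $|g-b|\le1$ give (b). For (c), use $\rho\le\pi(a)/\nu(a)$ when $A=a$, and $|\xi(a)|\le\alpha\pi(a)$ otherwise. ∎

### A.3 Analysis of a single history

Fix a history that is almost surely visited infinitely often, and call its $j$-th visit *step* $j$. Let $\mathcal F_j$ contain everything up to that arrival. Write $\theta_j,\pi_j,\nu_j,Q_j,\xi_j$ for the local quantities at that step. Throughout this subsection, assume that
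$$
Q_j\to Q\ \text{ rapidly},\qquad Q(1)>\dots>Q(K),
$$
and put $\Delta_a=Q(1)-Q(a)$.

Call step $j$ *ordered* if every difference $Q_j(a)-Q_j(a+1)$ is at least half its limit. For every $\eta>0$, w.o.p. all steps $j\ge N^\eta$ are ordered. By Proposition 1(a), there are $c,\kappa_0>0$ such that at ordered steps
$$
\mathbb E_j\xi_j(S)\ge c\,\pi_j(S)(1-\pi_j(S))\quad\text{for }S=\{1,\dots,i\},\ i<K, \tag{11}
$$
$$
-\mathbb E_j\xi_j(a)\ge c\,\pi_j(a)\quad\text{for }a\ge2,\text{ provided }\pi_j(1)\ge1-\kappa_0. \tag{12}
$$

The sum of the logits is conserved, so we may take it to be zero. Define
$$
y_j(a)=e^{-\theta_j(a)},\qquad w_j=\Big(\sum_ae^{\theta_j(a)}\Big)^{-1},\qquad u_j=1-\max_a\pi_j(a).
$$
Then $u_j\ge\min\{\pi_j(1),1-\pi_j(1)\}$, and
$$
\pi_j(a)=\frac{w_j}{y_j(a)},\qquad\prod_ay_j(a)=1,\qquad w_j^K=\prod_a\pi_j(a)\le u_j^{K-1}\le1. \tag{13}
$$

The first lemma holds for any guide. It shows that the policy is almost always concentrated on some action, and uses this to control the normalizer.

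**Lemma 3.** *W.o.p., $|\theta_j(a)|\le2K\log N$ for all $a$ and $j\le N+1$. Moreover,*
$$
\sum_{j\le N}u_j\preceq1,\qquad\sum_{j\le N}w_j\preceq N^{1/K},\qquad\max_{j\le N,\,a}y_j(a)\preceq N^{1/K},\qquad\max_{j\le N}\frac1{w_j}\preceq N^{1-1/K}.
$$

**Proof:** For $|x|\le\alpha$ we have $e^{-px}\le1+c_p|x|$. By Proposition 1(b), $Y_j=y_j(a)$ therefore satisfies (10) with $v_j=w_j(1-\pi_j(a))\le1$. Lemma 2 gives $\max_{j\le N+1}y_j(a)\preceq N$. Since the logits sum to zero, the first claim follows.

Fix $\eta>0$ and $S=\{1,\dots,i\}$ with $i<K$. By (11) and Proposition 1(b), we may apply (9) to $\xi_j(S)\mathbf 1\{j\text{ ordered}\}$. W.o.p., its sum over $[N^\eta,N]$ telescopes and is $O(\log N)$. Hence
$$
\sum_{N^\eta\le j\le N}\pi_j(S)(1-\pi_j(S))=O(L).
$$
Every pair of actions is separated by one of these sets, and $u_j\le K\sum_{a<b}\pi_j(a)\pi_j(b)$. Thus $\sum_{j\le N}u_j\le N^\eta+O(L)$ w.o.p., which proves the first domination.

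By (13) and Hölder's inequality, every set $J\subset[1,N]$ of steps satisfies
$$
\sum_{j\in J}w_j\le|J|^{1/K}\Big(\sum_{j\le N}u_j\Big)^{1-1/K}. \tag{14}
$$
This proves the second domination. A second application of Lemma 2 gives the third. The fourth follows from $1/w_j=\sum_b\prod_{a\ne b}y_j(a)$. ∎

Now fix $0<\gamma_0<\gamma_1<1$. Call a step $j\le N$ *guided* if $\nu_j(1)\ge N^{-\gamma_0}$. Call it *safe* if it is ordered and guided and $\pi_j(1)\le N^{-\gamma_1}$. At a safe step, Proposition 1(c) gives $|\xi_j(1)|\le\alpha N^{\gamma_0-\gamma_1}$. So, for fixed $p\ge1$ and large $N$, (11) and Proposition 1(b) yield
$$
\mathbb E_je^{-p\xi_j(1)}\le1-p\,\mathbb E_j\xi_j(1)+p^2\alpha N^{\gamma_0-\gamma_1}\mathbb E_j|\xi_j(1)|\le1-c\,\pi_j(1). \tag{15}
$$

**Lemma 4.** *Fix $\eta>0$. On the event that at most $N^{\gamma_1}$ of the first $N$ steps are not guided, w.o.p. some $j\in[N/4,N/2]$ has $1-\pi_j(1)\le N^{-1+\eta}$.*

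**Proof:** By (15), $Y_j=y_j(1)$ satisfies (10) with
$$
v_j=w_j(1-\pi_j(1))\mathbf 1\{j\text{ not safe}\}.
$$
Steps with $\pi_j(1)>1/2$ contribute at most $\sum_ju_j\preceq1$ to $\sum_jv_j$. Every other step that is not safe is unordered, is not guided, or has $u_j\ge\pi_j(1)>N^{-\gamma_1}$. By Lemma 3, the number of such steps is $\preceq N^{\gamma_1}$ on the stated event. Inequality (14) then gives $\sum_jv_j\preceq N^{\gamma_1/K}$.

Lemmas 2 and 3 now imply
$$
\max_{j\le N}\frac1{\pi_j(1)}=\max_{j\le N}\frac{y_j(1)}{w_j}\preceq N^{1-(1-\gamma_1)/K}.
$$
Since $u_j\ge\pi_j(1)$ whenever $\pi_j(1)\le1/2$, the number of steps with $\pi_j(1)\le1/2$ is also $\preceq N^{1-(1-\gamma_1)/K}$. So w.o.p. at least $N/5$ steps of $[N/4,N/2]$ have $1-\pi_j(1)=u_j$. The claim follows from $\sum_ju_j\preceq1$. ∎

**Lemma 5.** *Suppose that $\nu_j(a)\ge j^{-\gamma_0}$ for all $a$ and all $j$ beyond a deterministic threshold. For $a\ge2$, put $k_a=\alpha(1-\lambda_\infty)\Delta_a$. Then $N\pi_N(a)\to1/(Kk_a)$ rapidly.*

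**Proof:** We first show that the policy stays near action 1, and then compute its rate.

Choose $\gamma_2\in(\gamma_1,1)$ and put $N_1=\lceil N^{\gamma_2}\rceil$. Let $\tau$ be the first $j\ge N_1/4$ with $1-\pi_j(1)\le N^{-\gamma_1}$. Lemma 4 at horizon $N_1$ gives $\tau\le N_1$ w.o.p.

Call $j\in[N_1/4,N]$ *quiet* if it is ordered and $1-\pi_j(1)\le2N^{-\gamma_1}$. At a quiet step, for $a\ge2$,
$$
|\xi_j(a)|\le\alpha N^{\gamma_0}\pi_j(a)\le2\alpha N^{\gamma_0-\gamma_1}.
$$
By (12), we may apply (9) to $-\xi_j(a)\mathbf 1\{j\text{ quiet}\}$. W.o.p., over every interval of quiet steps, each logit $\theta(a)$ with $a\ge2$ rises by at most $O(N^{\gamma_0-\gamma_1}L)=o(1)$. Then $\theta(1)$ falls by at most $o(1)$, and the odds $(1-\pi(1))/\pi(1)$ grow by a factor of at most $1+o(1)$. By induction, w.o.p. all steps in $[\tau,N]$ are quiet.

Fix $a\ge2$ and let $D_j=y_{j+1}(a)-y_j(a)=y_j(a)(e^{-\xi_j(a)}-1)$. At quiet steps, Proposition 1 and (13) give
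$$
|D_j|\le2\alpha N^{\gamma_0}w_j=O\big(N^{1/K-(\gamma_1-\gamma_0)}\big),\qquad\mathbb E_j|D_j|\le4\alpha w_j,
$$
$$
\mathbb E_jD_j=w_j\Big(k_a+O\big(\|Q_j-Q\|+|\lambda_j-\lambda_\infty|+N^{\gamma_0-\gamma_1}\big)\Big).
$$
Also, $y_\tau(a)\preceq N^{\gamma_2/K}$ by Lemma 3. Put $W_j=\sum_{i=\tau}^{j-1}w_i$, and fix $0<\sigma<\min\{\gamma_1-\gamma_0,(1-\gamma_2)/K\}$. Applying (8) to $D_j\mathbf 1\{j\text{ quiet}\}$ shows that, for every $\delta>0$, w.o.p.
$$
|y_j(a)-k_aW_j|\le\delta W_j+N^{1/K-\sigma}\qquad(\tau\le j\le N,\ a\ge2). \tag{16}
$$

By (13), $\pi_j(1)=w_j\prod_{a\ge2}y_j(a)$. Sum this identity over $\tau\le j<N$. The left side is $(1-o(1))N$. On the right, insert (16). Since $W_N\preceq N^{1/K}$, the terms containing $N^{1/K-\sigma}$ contribute $\preceq N^{1-\sigma}$. Since $w_j\le1$, comparison with an integral gives
$$
\sum_{j=\tau}^{N-1}w_jW_j^{K-1}=W_N^K/K+O(W_N^{K-1}).
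$$
Therefore, w.o.p., $W_N^K\prod_{a\ge2}k_a=(1+O(\delta))KN$. Using (13) and (16) once more,
$$
\frac{\pi_N(1)}{\pi_N(a)}=y_N(a)\prod_{b\ge2}y_N(b)=(1+O(\delta))\,Kk_aN.
$$
Step $N$ is quiet, so $\pi_N(1)=1-o(1)$. As $\delta$ is arbitrary, the lemma follows. ∎

### A.4 Theorem 1

**Visit counts.** At the $j$-th visit to a history, every index (1) lies in $[0,1+C\sqrt{\log(j+K)}]$. The softmax tree thus gives each action probability at least $j^{-o(1)}$, deterministically. Fix $\gamma_0\in(\gamma,1)$. Then $\nu_j(a)\ge j^{-\gamma_0}$ for all large $j$. By the conditional Borel–Cantelli lemma and induction on depth, every $h\in\mathcal H$ is visited infinitely often.

Suppose that $h'$ follows $(h,a)$ with probability $p'>0$. Since $\sum_{j<N}\nu_j(a)\ge cN^{1-\gamma_0}$, Lemma 1 gives
$$
\frac{\#\{j<N:\text{visit }j\text{ to }h\text{ continues to }h'\}}{p'\sum_{j<N}\nu_j(a)}\to1\quad\text{rapidly}. \tag{17}
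$$
The same holds, with $p'=1$, for the number of visits at which $a$ is taken.

**Backward induction.** Let $V_j(h)=\sum_a\nu_j(a)Q_j(a)$ be the value of the mixture at the $j$-th visit to $h$. We show that $Q_j$, $\nu_j$ and $V_j(h)$ converge rapidly to the quantities in (4), assuming this for the successors of $h$.

The mixture at and below a successor $h'$ changes only after a visit to $h'$. Hence $Q_j(a)$ is the mean immediate reward plus a fixed weighted sum of the values $V_{i(j,h')}(h')$. Here $i(j,h')-1$ is the number of visits to $h'$ before the $j$-th visit to $h$. By (17), $i(N,h')\ge cN^{1-\gamma_0}$ w.o.p. It follows that $Q_j\to Q(h,\cdot)$ rapidly. If $h$ has no successors, this is immediate. By Assumption 1, Lemma 5 now applies at $h$.

Let $A_j$ and $g_j$ be the action and return at step $j$. The variable $\mathbf 1\{A_j=a\}(g_j-Q(h,a))$ has conditional mean $\nu_j(a)(Q_j(a)-Q(h,a))$ and conditional absolute mean at most $\nu_j(a)$. By (8), for all $\delta,\eta>0$, w.o.p. its sum over $j<N$ has absolute value at most
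$$
2\delta\sum_{j<N}\nu_j(a)+N^\eta+L/\delta.
$$
Take $\eta<1-\gamma_0$ and divide by the count in (17). At most $T$ visits go unrecorded, so $q(h,a)\to Q(h,a)$ rapidly. The counts grow polynomially, so the bonus in (1) tends to zero rapidly. Together with Lemma 5, this gives rapid convergence of $\nu_j$ and $V_j(h)$, and completes the induction.

**Part (i).** Let $M_n(h)$ count the visits to $h$ before episode $n$. It is binomial at the initial histories. Forward induction with (17) gives $M_n(h)\ge n^c$ w.o.p. for every $h$, and $M_n(h)/n\to d(h)$ rapidly whenever $d(h)>0$. The policy $\pi^{\theta_n}(\cdot|h)$ is the local policy at step $M_n(h)+1$. Lemma 5 therefore gives (5). It also gives $\pi^{\theta_n}(a^\circ(h)|h)\to1$ rapidly for every $h\in\mathcal H$.

**Part (ii).** Let $d_n(h)$ be the probability that $\pi^{\theta_n}$ reaches $h$. Telescoping the optimal values along an episode gives
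$$
\Upsilon^*-\Upsilon(\pi^{\theta_n})=\sum_{h\in\mathcal H}d_n(h)\sum_a\pi^{\theta_n}(a|h)\,\Delta^*(h,a). \tag{18}
$$
When $\gamma>0$, we have $\Delta=\Delta^*$ and $d_n(h)\to d(h)$ rapidly. By (5), after multiplication by $n$, each of the $K-1$ suboptimal actions at each $h\in\mathcal H^*$ contributes $1/(K\alpha)$ in the limit.

Reaching $h\notin\mathcal H^*$ requires a suboptimal action at a history in $\mathcal H^*$. So w.o.p. $nd_n(h)=O(1)$, while the inner sum in (18) tends to zero rapidly. This proves (6).

The expected number of tree moves is at most $|\mathcal H|\sum_{j\le n}\lambda_j=O(n^{1-\gamma})$. Within an episode, couple the mixture and the PG policy until the first tree move. Their expected returns differ by at most the probability of such a move. With (6), this gives $\mathrm{Reg}_n=O(\log n)+O(n^{1-\gamma})$.

**Part (iii).** The mean of a vector $x$ under $\mathrm{softmax}(\beta x)$ is at least $\max_ax_a-(\log K)/\beta$. Backward induction in (4) gives
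$$
0\le Q^*-Q\le T\lambda(\log K)/\beta<\Delta^*_{\min}.
$$
Hence every $a^\circ(h)$ is optimal. Since $\gamma=0$, every $d(h)$ is positive, and the claim follows from (5) and (18). ∎

### A.5 Theorem 2

Here steps are episodes, $Q_j=Q$, and every step is ordered. The filtration includes the past coins that selected the acting policy. Let $m_j,q_j,I_j$ be the tree's statistics before step $j$, and let $\hat a_j$ be its proposal. Fix $0<\delta<\Delta_2/3$.

**Step 1: the tree is rarely wrong.** This step follows the usual UCB analysis (Auer et al., 2002). Let $F_j=\{I_j(1)<Q(1)-\delta\}$, and let $\bar X_s$ be the mean of the first $s$ rewards of arm 1, with $\bar X_0=0$. If $F_j$ occurs for some $j\ge J$, then for some $s$,
$$
\bar X_s<Q(1)-\delta-C\sqrt{(\log J)/(s+1)}.
$$
This requires $C^2\log J\le s+1$. In that case, Hoeffding's inequality bounds its probability by $e^2J^{-2C^2}e^{-2s\delta^2}$. Thus
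$$
\Pr\Big(\bigcup_{j\ge J}F_j\Big)=O(J^{-2C^2}). \tag{19}
$$
Choose $\chi\in(1/(2C^2),1)$, and let $E_N$ be the event that no $F_j$ with $j\ge N^\chi$ occurs. Then $\Pr(E_N^c)=O(N^{-1-c})$.

By Hoeffding's inequality, w.o.p. $I_j(a)<Q(1)-\delta$ whenever $a\ge2$, $j\le N$ and $m_j(a)\ge L$. A proposed arm is pulled with probability at least $\lambda$. So, by (9), w.o.p. arm $a$ is proposed only $O(L)$ times up to step $N$ while $m_j(a)<L$. Consequently, w.o.p. on $E_N$, only $O(L)$ steps in $[N^\chi,N]$ have $\hat a_j\ne1$.

**Step 2: late failures are unlikely.** If $\hat a_j=1$, then $\nu_j(1)\ge\lambda$. Lemma 4 therefore applies on $E_N$, with $\gamma_1\in(\chi,1)$. Fix a small $\eta'>0$, and let $\tau$ be the first $j\ge N/4$ with $1-\pi_j(1)\le N^{-1+\eta'}$. W.o.p. on $E_N$, we have $\tau\le N/2$.

By (12) and Proposition 1(b), there is a fixed $\zeta>0$ such that each $e^{\zeta\theta_j(a)}$ with $a\ge2$ is a supermartingale from $\tau$ until $\pi_j(1)$ first drops below $1-\kappa_0$. By Ville's inequality, outside an event of probability $O(N^{-\zeta\eta'})$, none of these logits rises by more than $\eta'\log N$ up to and including that time. The odds against arm 1 then stay below $2N^{-1+(K+1)\eta'}$, so the drop never occurs. Hence, for every $\eta>0$, there is $c>0$ such that
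$$
\Pr\big(1-\pi_j(1)>N^{-1+\eta}\text{ for some }j\ge N/2\big)=O(N^{-c}). \tag{20}
$$

**Step 3: late failures are short.** The exponent in (20) can be small, so we also bound the duration of a failure. Fix $\epsilon\in(0,1)$, put $B=N^\epsilon$, and define
$$
\Phi_j=\prod_{a\ge2}\Big(1+B\frac{\pi_j(a)}{\pi_j(1)}\Big)=y_j(1)\prod_{a\ge2}\big(y_j(a)+By_j(1)\big).
$$
Then $1/\pi_j(1)\le\Phi_j\le(B/\pi_j(1))^{K-1}$. Let
$$
t_a=\frac{y_j(a)}{y_j(a)+By_j(1)}\le\frac{\pi_j(1)}{B\pi_j(a)}.
$$
For $p\ge1$, convexity and $|\xi_j(a)|\le\alpha$ give
$$
\Big(\frac{\Phi_{j+1}}{\Phi_j}\Big)^p\le e^{-p\xi_j(1)}\prod_{a\ge2}\big((1-t_a)e^{-p\xi_j(1)}+t_a\big)+c_p\sum_{a\ge2}t_a|\xi_j(a)|.
$$
The first term is a convex combination of $e^{-ip\xi_j(1)}$ for $1\le i\le K$. The second has conditional mean $O(\pi_j(1)/B)$.

Suppose $\pi_j(1)\le1/B$. If $\hat a_j=1$, then (15) applies with $(\gamma_0,\gamma_1)=(\epsilon/2,\epsilon)$, and $\mathbb E_j\Phi_{j+1}^p\le\Phi_j^p$ for large $N$. If $\hat a_j\ne1$, Proposition 1(b) gives $\mathbb E_j\Phi_{j+1}^p\le(1+c_p/B)\Phi_j^p$. Thus, during a run of steps with $\pi_j(1)\le1/B$, the process $\Phi_j^p(1+c_p/B)^{-H_j}$ is a supermartingale, where $H_j$ counts the earlier wrong proposals in the run.

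A run that begins after $\tau$ begins with $\pi_j(1)\ge e^{-2\alpha}/B$, and so with $\Phi_j=O(B^{2K-2})$. By Step 1, w.o.p. on $E_N$ we have $H_j=O(L)$ up to step $N$. Apply Ville's inequality and a union bound over at most $N$ starting times. The probability that $\Phi_j$ reaches $B^{2K}$ in such a run while $H_j=O(L)$ is $O(NB^{-2p})$. Since $p$ and $\epsilon$ are arbitrary,
$$
\max_{N/2\le j\le N}1/\pi_j(1)\preceq1\quad\text{on }E_N.
$$

Fix $\kappa>0$. A step with $\pi_j(1)<1-\kappa$ has $u_j\ge\min\{\kappa,\pi_j(1)\}$. By Lemma 3, the number of such steps in $[N/2,N]$ is $\preceq1$ on $E_N$. By (20), it is zero outside an event of probability $O(N^{-c})$. Its expectation is therefore at most $O(N^{-c/2})+N\Pr(E_N^c)$, which is polynomially small. Summing over dyadic $N$ gives
$$
\sum_j\Pr(\pi_j(1)<1-\kappa)<\infty\qquad\text{for every }\kappa>0. \tag{21}
$$

**Step 4: pulls made by the PG policy.** Fix $a\ge2$. The ratio $\pi_N(1)/\pi_N(a)=y_N(a)\prod_{b\ge2}y_N(b)$ has $K$ factors, each $\preceq N^{1/K}$. By (20), it is at least $N^{1-\eta}/2$ with probability tending to one, for every $\eta>0$. Hence $\theta_N(a)/\log N\to-1/K$ in probability. The convergence also holds in $L^1$, because $|\theta_N(a)|$ is w.o.p. at most $2K\log N$ and is always $O(N)$.

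Let $P_n$ count the steps $j<n$ at which the PG policy acts and picks $a$. Its compensator is $\bar P_n=(1-\lambda)\sum_{j<n}\pi_j(a)$. Proposition 1(a) gives
$$
\theta_1(a)-\theta_n(a)=\alpha\Delta_a\bar P_n-e_n+Z_n,\qquad0\le e_n\le\alpha(1-\lambda)\sum_{j<n}\pi_j(a)(1-\pi_j(1)),
$$
where $Z_n$ is a zero-mean martingale. By (21), $\mathbb Ee_n\le\alpha\kappa\,\mathbb E\bar P_n+O(1)$ for each fixed $\kappa>0$. Taking expectations with $\kappa<\Delta_a$ gives $\mathbb E\bar P_n=O(\log n)$. Since $\kappa$ is arbitrary, $\mathbb Ee_n=o(\log n)$. The martingales $Z_n$ and $P_n-\bar P_n$ have variance $O(\mathbb E\bar P_n)$. Therefore
$$
P_n/\log n\to p_a:=1/(K\alpha\Delta_a)\quad\text{in }L^1.
$$
Apply this on a fixed grid $\lceil n^{i/J}\rceil$, $i=1,\dots,J$, use the monotonicity of $P_n$, and let $J\to\infty$. This gives
$$
\mathbb E\max_{\ell\le n}|P_\ell-p_a\log\ell|=o(\log n). \tag{22}
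$$

**Step 5: all pulls.** For the lower bound, first note that $m_n(a)\ge P_n$. By (21) and Step 4, almost surely arm 1 is pulled a positive fraction of the time and every arm is pulled infinitely often. So $I_j(1)\to Q(1)$ and $q_j(a)\to Q(a)$. By Step 1, with probability tending to one, some $j\in[n/2,n]$ has $I_j(a)\le I_j(1)$. At that step, $m_j(a)\ge(C^2/\Delta_a^2-o(1))\log n$. Hence
$$
\liminf_n\frac{\mathbb E\,m_n(a)}{\log n}\ge\max\{p_a,\ C^2/\Delta_a^2\}.
$$

For the upper bound, put $s_a=C^2/(\Delta_a-2\delta)^2$. Let $\ell$ be the last $j\le n$ with $m_j(a)\le1+s_a\log(j+K)$. At a step $j\in(\ell,n]$, the tree can propose $a$ only if $F_j$ occurs or $q_j(a)>Q(a)+\delta$. The total number of pulls of $a$ at such steps has finite mean, by (19) and by Hoeffding's inequality summed over the sample size. With (22),
$$
\mathbb E\,m_n(a)\le\mathbb E[\,s_a\log\ell+P_n-P_\ell\,]+O(1)\le\big(\max\{s_a,p_a\}+o(1)\big)\log n.
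$$
Let $\delta\to0$. Since $\mathrm{Reg}_n=\sum_{a\ge2}\Delta_a(\mathbb E\,m_{n+1}(a)-1)$, we obtain (7). ∎

### A.6 Proposition 2

We use a chain in the style of Coquelin & Munos (2007) and a change of measure in the style of Lai & Robbins (1985). At the initial history, *stop* ends the episode with reward $1/2$, and *go* leads to a second history with no reward. There, *stop* pays $1/4$ and *go* pays a Bernoulli reward with mean $3/4$. Thus $\Upsilon^*=3/4$.

First run the same algorithm, with the same baseline rule, in the modified HDP where the Bernoulli reward is always zero. At both histories, the return of *stop* now exceeds that of *go* by at least $1/4$. Label these actions 1 and 2.

Consider a history that is visited infinitely often, and put $S_j=\sum_{i<j}\pi_i(1)\pi_i(2)$. By Proposition 1, the compensator of $\theta_j(1)$ lies between $cS_j$ and $\alpha S_j$, and its martingale part has predictable variance $O(S_j)$. If $S_j$ were bounded, the logits would converge to finite limits, which would force $S_j\to\infty$. So $S_j\to\infty$ almost surely.

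The martingale strong law then gives $\theta_j(1)\ge cS_j/2$ eventually. Hence $S_{j+1}-S_j\le\pi_j(2)\le e^{-cS_j}$ eventually, which implies $S_j=O(\log j)$ and $\pi_j(1)\to1$. By Lévy's extension of the Borel–Cantelli lemma, the PG policy picks *go* infinitely often, but only $O(\log j)$ times in $j$ visits.

The tree also picks *go* only $O(\log j)$ times, almost surely. For $\gamma\ge1$, this follows from $\sum_{i\le j}\lambda_i=O(\log j)$. For the deterministic tree, once *stop* has been recorded, proposing *go* requires $m(h,\textit{go})\le16C^2\log(j+2)$.

Apply this first to the initial history and then to the second. Almost surely, the number $D_n$ of times that the final *go* is taken before episode $n$ is $O(\log\log n)$. Thus there is a deterministic $c'$ such that, for large $n$, the event
$$
\{D_n\le c'\log\log n,\ \ \pi^{\theta_n}(\textit{stop}\,|h_0)\ge1/2\}
$$
has probability at least $1/2$ in the modified HDP. Each of its sample paths is exactly $4^{-D_n}$ times as likely in the original HDP. There, the event has probability at least $\frac12(\log n)^{-c'\log4}$, and on it $\Upsilon^*-\Upsilon(\pi^{\theta_n})\ge1/8$. The mixture loses at least $(1-\lambda)/8$ on the same event, so its regret is not logarithmic either. ∎
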